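# Constant-Size Private Aggregation of Time-Series Data without Random Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how an untrusted aggregator can learn weighted sums of the values that $n$ participants encrypt in each time period, and nothing else. The scheme of Shi, Chan, Rieffel, Chow and Song does this for the plain sum, but its proof needs a random oracle and forbids a participant to encrypt twice in one period. We remove both restrictions under the SXDH assumption in bilinear groups. A participant's key is six scalars, a ciphertext is 13 group elements, and the public parameters are 19 group elements, whatever the number of participants or periods. Security holds against an adversary who adaptively obtains long-term keys and capabilities for any number of weight vectors. As in the original scheme, the setup is trusted and the decrypted value must lie in a polynomial-size range. A variant for the plain sum needs only a common reference string and honestly generated individual keys, and lets the group change in every period.

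## 1 Introduction

An organization often needs a periodic total over many users who do not trust it with their individual data. Private Stream Aggregation (PSA), introduced by Shi et al. [17], serves this need with one message per user per period. Their main cryptographic theorem states that their scheme is *aggregator oblivious* under the Decisional Diffie-Hellman (DDH) assumption, in the random oracle model, if each participant encrypts once per period.

Both restrictions come from the mask $H(t)^{\mathsf{sk}_i}$ that hides participant $i$'s value in period $t$. The oracle $H$ supplies a fresh common group element for each period. The mask is deterministic, so two ciphertexts from one participant in one period reveal the difference of their plaintexts to any eavesdropper. Later group-based schemes avoid the oracle, but their keys grow with the number of participants or their parameters grow with the number of periods. We show that this growth is unnecessary in bilinear groups.

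### 1.1 Contributions

**Weighted sums at constant cost.** Assume SXDH, that is, DDH in both source groups of a pairing. Theorem 1 gives a PSA scheme with no random oracle and no encrypt-once restriction. Keys, ciphertexts and parameters consist of a constant number of scalars or group elements, and encryption takes a constant number of exponentiations. Any number of capabilities may be issued, each for a weighted sum. The adversary may compromise long-term keys adaptively and ask for many challenges. If an uncompromised participant stays silent in a period, all plaintexts of that period remain hidden.

The scheme is thus a multi-client functional encryption (MCFE) scheme for inner products, with one coordinate per client. To our knowledge it is the first group-based one without a random oracle whose parameters and per-client costs are independent of both the number of clients and the number of periods.

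**A reduction independent of the population.** For $T$ periods fixed in advance, the reduction loses a factor $12T$. This is the order that Benhamouda, Joye and Libert [3] obtain with a random oracle. For $q$ adaptively chosen periods from an exponentially large set, it loses $12q^2$.

**Changing groups without a key dealer.** For the plain sum, Theorem 2 replaces the key dealer by a common reference string, assuming that participants generate their keys honestly. To encrypt for a group, a participant needs only a two-element group key. A join or leave changes this key by two group operations.

We use a pairing, which [17] does not. Proposition 1 explains why generic pairing-free groups cannot achieve our security notion. We do not improve the noise bound of [17].

### 1.2 Applications

**Smart metering.** A meter can resend a reading after a reboot without remembering whether it has already encrypted. A utility can be authorized for a tariff-weighted total after the readings have been uploaded.

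**Populations with churn.** In the variant of Theorem 2, a device joins a group without contacting the other members or storing their individual keys.

## 2 Related Work

**Aggregation with a random oracle.** Joye and Libert [11] support large plaintexts under the composite residuosity assumption. Benhamouda et al. [3] make the security loss independent of $n$, and Chotard et al. [7] support inner products. Repeated and missing ciphertexts are treated in [8, 16]. In particular, the all-or-nothing encapsulation of [8] combines shares of an identity-based encryption (IBE) key.

**Aggregation without a random oracle.** Valovich and Aldà [19, 20] use key-homomorphic weak pseudorandom functions (PRFs), with static compromise and one public random value per period. Ernst and Koch [9] use key-homomorphic PRFs, with one ciphertext per participant and period. Such PRFs are known in the standard model from lattices, but to our knowledge not from SXDH.

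**Aggregation without a dealer.** Yang, Zhong and Wright [22] mask a single sum using two aggregated public keys. The mask in our Theorem 2 has the same antisymmetric form. Kursawe et al. [12] handle many periods with a pairing and a random oracle. The dynamic schemes of [8, 15] rely on pairwise key exchange.

**Techniques we borrow.** Our underlying IBE is the Boneh–Boyen scheme [4], in the matrix form of Chen, Gay and Wee [5]. The proof uses Waters' dual system method [21], with a third subspace as in [6]. It ends with a statistical argument on the keys, in the style of [2, 3, 7]. Pairing two sums of users' messages also appears in additive randomized encodings [10]. Our new ingredient is to make one vector serve both as part of an IBE ciphertext and as a key for a second IBE, with a proof that handles both roles together.

**Most closely related work.** Three earlier MCFE schemes avoid the random oracle. Abdalla, Benhamouda and Gay [1] allow adaptive compromise, with keys and ciphertexts of size linear in $n$. Shi and Vanjani [18] have short ciphertexts and also hide the weights, but compromise is static and each client holds $n-1$ pairwise keys. Libert and Titiu [13] have short ciphertexts and adaptive compromise under the Learning with Errors (LWE) assumption. These schemes also support vector inputs, which we do not treat.

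| Scheme | Assumption | Random oracle | Compromise | Repeated encryption | Key / ciphertext |
|---|---|---|---|---|---|
| [17, 3, 7] | DDH | yes | adaptive | no | $O(1)$ / $O(1)$ |
| [19] | DDH | no | static | no | $O(1)$ / $O(1)$, parameters $O(T)$ |
| [1] | DDH, others | no | adaptive | yes | $O(n)$ / $O(n)$ |
| [13], basic scheme | LWE | no | adaptive | no | short / short |
| [18] | Decision Linear | no | static | yes | $O(n)$ / $O(1)$ |
| Theorem 1 | SXDH | no | adaptive | yes | $O(1)$ / $O(1)$ |

## 3 Problem Definition and Overview

The participants are numbered $1,\dots,n$. Values and time periods are elements of $\mathbb Z_p$, for a prime $p$ exponential in the security parameter $\lambda$. A value may already include noise added for differential privacy. A scheme has four algorithms.

- $\mathsf{Setup}(1^\lambda,n)$ outputs public parameters, participant keys $\mathsf{sk}_1,\dots,\mathsf{sk}_n$ and a master key.
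- $\mathsf{CapGen}$ uses the master key to issue a capability $\mathsf{cap}_{\mathbf y}$ for a weight vector $\mathbf y\in\mathbb Z_p^n$.
- $\mathsf{Enc}(\mathsf{sk}_i,t,x)$ encrypts $x$ for period $t$.
- $\mathsf{AggrDec}$ takes $\mathbf y$, $\mathsf{cap}_{\mathbf y}$ and ciphertexts of $x_1,\dots,x_n$ for one period. It outputs $\sum_i y_ix_i$, provided this lies in a known range of polynomial size.

The setting of [17] is the case of a single capability, for $\mathbf y=\mathbf 1=(1,\dots,1)$.

### 3.1 Bilinear Groups

Let $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$ be a pairing of groups of order $p$, with generators $g_1$, $g_2$ and $g_T=e(g_1,g_2)$. We write $[x]_\iota=g_\iota^x$ and apply this entrywise to column vectors. Known linear maps can be evaluated inside the brackets. The pairing gives $[\mathbf u^\top\mathbf v]_T$ from $[\mathbf u]_1$ and $[\mathbf v]_2$.

SXDH states that for each $\iota\in\{1,2\}$ and uniform $\omega,u,z$, the triple $([\omega]_\iota,[u]_\iota,[\omega u]_\iota)$ is computationally indistinguishable from $([\omega]_\iota,[u]_\iota,[z]_\iota)$.

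## 4 Formal Privacy Notions

The following game depends on a bit $\beta$.

**Setup.** The adversary receives the public parameters.

**Queries.** It makes any number of the following queries, in any order.

- **Encrypt**$(i,t,x^0,x^1)$ returns $\mathsf{Enc}(\mathsf{sk}_i,t,x^\beta)$, computed with fresh coins. We call $x^1-x^0$ the *difference* of the query.
- **Compromise**$(i)$ returns $\mathsf{sk}_i$. Past encryption coins are not returned.
- **Capability**$(\mathbf y)$ returns $\mathsf{cap}_{\mathbf y}$.

**Guess.** It outputs a bit.

At the end of the game, let $K$ be the set of compromised participants and $Y$ the set of queried weight vectors. A period $t$ is *complete* if $Y\neq\emptyset$ and every $i\notin K$ has an Encrypt query for $t$. Let $d_{i,t}$ be the difference of $i$'s first query for $t$, or $0$ if there is none. The queries are *admissible* if every complete period $t$ satisfies the following conditions.

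- **(A1)** For each $i$, all queries of $i$ for $t$ have the same difference.
- **(A2)** All queries of compromised participants for $t$ have difference $0$.
- **(A3)** $\sum_i y_id_{i,t}=0$ for every $\mathbf y\in Y$.

**Definition 1 (Strong aggregator obliviousness).** Let $P_\beta$ be the probability that the adversary outputs $1$ and its queries are admissible. Its advantage is $|P_1-P_0|$. A scheme is *strongly aggregator oblivious* if every probabilistic polynomial-time adversary has negligible advantage.

**Explanation.** Incomplete periods carry no restriction at all. In a complete period the adversary can decrypt, which forces (A3). It can also replace one of $i$'s ciphertexts by another, or by its own encryption of $0$ if $i\in K$, and decrypt again. This forces (A1) and (A2) whenever $i$ has a nonzero weight in some $\mathbf y\in Y$. So for the plain sum, the conditions exclude only attacks that follow from decryption itself. Section 7 removes (A1) for participants whose weights are all zero.

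**Remark 1 (Relation to [17]).** Definition 1 implies encrypt-once aggregator obliviousness [17, Definition 2]. Their encryption queries become queries of difference $0$, their challenge becomes one query per challenged participant, and compromising the aggregator becomes Capability$(\mathbf 1)$. If the challenge period is complete, the challenged set consists of exactly the uncompromised participants with no other query for that period. Their equal-sum condition then applies and gives (A3). Conditions (A1) and (A2) hold because challenged participants are uncompromised and encrypt once.

## 5 Achieving Strong Aggregator Obliviousness

### 5.1 Intuition

Take an additively homomorphic IBE whose identities are the periods, and share its master key additively among the participants and the aggregator. In period $t$, each participant sends an IBE encryption of its value and a randomized share of the IBE key for $t$. Until all shares arrive, nothing can be decrypted. Once they arrive, however, each ciphertext can be decrypted separately.

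To prevent this, participant $i$ adds a secret offset $\mathbf k_i$ to one component of its IBE ciphertext. The capability contains only $\sum_i y_i\mathbf k_i$, which removes the offsets from the weighted sum. Decrypting a single ciphertext now gives $[x_i+\mathbf k_i^\top\mathbf S]_T$, where $\mathbf S$ is the sum of the coins in all the key shares. The vector $\mathbf S$ does the work of $H(t)$: it is common to all participants and fresh in every period, although nobody knows it when encrypting.

The offset is reused in every period, so we must explain why it does not leak. In our IBE, keys and ciphertexts have the same shape. A ciphertext shifted by $\mathbf k_i$ is exactly a key for identity $t$, under master key $\mathbf k_i$, in the mirror-image IBE with the two groups exchanged. We can therefore apply the dual system method on both sides, hiding one coordinate of every offset and every master key share outside the period under attack.

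### 5.2 Basic Construction

$\mathsf{Setup}$. Choose uniform nonzero $\mathbf a,\mathbf b\in\mathbb Z_p^3$ and uniform $W_0,W_1\in\mathbb Z_p^{3\times3}$. For a period $t$, write $W(t)=W_0+tW_1$. Choose uniform $\mathbf k_1,\dots,\mathbf k_n,\mathbf m_0,\dots,\mathbf m_n\in\mathbb Z_p^3$ and put $\mathbf m=\sum_{j=0}^n\mathbf m_j$. Publish $[\mathbf a^\top\mathbf m]_T$ and
$$\mathsf{crs}=\big([\mathbf a]_1,[W_0^\top\mathbf a]_1,[W_1^\top\mathbf a]_1,\ [\mathbf b]_2,[W_0\mathbf b]_2,[W_1\mathbf b]_2\big).$$
Participant $i$ receives $\mathsf{sk}_i=(\mathbf k_i,\mathbf m_i)$. The master key is $(\mathbf m_0,\mathbf k_1,\dots,\mathbf k_n)$.

$\mathsf{CapGen}$. Output $\mathsf{cap}_{\mathbf y}=(\mathbf m_0,\mathbf k_{\mathbf y})$, where $\mathbf k_{\mathbf y}=\sum_i y_i\mathbf k_i$.

$\mathsf{Enc}(\mathsf{sk}_i,t,x)$. Choose uniform $r,r'\in\mathbb Z_p$ and let $\mathbf c=r\mathbf a$ and $\mathbf s=r'\mathbf b$. Output $([\mathbf c]_1,[\mathbf u]_1,[\mathbf s]_2,[\mathbf v]_2,[z]_T)$, where
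$$\mathbf u=\mathbf k_i+W(t)^\top\mathbf c,\qquad \mathbf v=\mathbf m_i+W(t)\mathbf s,\qquad z=x+\mathbf c^\top\mathbf m .$$
All five components can be computed from $\mathsf{sk}_i$ and the public parameters.

$\mathsf{AggrDec}$. Working inside the brackets, form
$$\mathbf C=\sum_i y_i\mathbf c_i,\quad \mathbf U=\sum_i y_i\mathbf u_i-\mathbf k_{\mathbf y},\quad \mathbf S=\sum_i\mathbf s_i,\quad \mathbf V=\mathbf m_0+\sum_i\mathbf v_i,\quad Z=\sum_i y_iz_i .$$
Output the discrete logarithm of $[Z-\mathbf C^\top\mathbf V+\mathbf U^\top\mathbf S]_T$.

Decryption is correct because $\mathbf U=W(t)^\top\mathbf C$, $\mathbf V=\mathbf m+W(t)\mathbf S$ and $Z=\sum_i y_ix_i+\mathbf C^\top\mathbf m$. Substituting gives $Z-\mathbf C^\top\mathbf V+\mathbf U^\top\mathbf S=\sum_i y_ix_i$.

For a given adversary, let $\xi$ be $1/p$ plus the best DDH advantage, in $\mathbb G_1$ or $\mathbb G_2$, of an algorithm with the following running time: that of the whole game, plus $O(1)$ exponentiations and pairings per query and per participant.

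**Theorem 1.** *Under SXDH, the construction is strongly aggregator oblivious. More precisely:*

1. *An adversary whose Encrypt queries involve at most $q$ distinct periods has advantage at most $12q^2\xi$.*
2. *If those periods lie in a set of size $T$ fixed before Setup, its advantage is at most $12T\xi$.*

The proof is in Appendix A.

**Practical performance.** Encryption takes at most 12 exponentiations in each source group, two in $\mathbb G_T$, and no pairing. Decrypting a plain sum takes $O(n)$ group operations, six pairings and the small discrete logarithm that [17] also needs. On the curve BLS12-381, a ciphertext would occupy $6\cdot48+6\cdot96+576=1440$ bytes. We have not implemented the scheme.

## 6 Achieving Distributed Differential Privacy

Local noise combines with our scheme in the usual way. Composition statements of the following kind are due to Valovich and Aldà [20].

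**Corollary 1.** *Assume SXDH. Fix $\epsilon,\delta$, a set $K\subsetneq\{1,\dots,n\}$ and polynomially many periods. Once per period, each $i\notin K$ encrypts $\widehat x_{i,t}$, its value plus independent, efficiently samplable noise. Suppose each $\sigma_t=\sum_{i\notin K}\widehat x_{i,t}$ is $(\epsilon,\delta)$-differentially private with respect to a change in one value. Let $\mathcal D$ be a polynomial-time algorithm given the parameters, $\mathsf{cap}_{\mathbf 1}$, the keys of $K$ and all ciphertexts. Then, for data streams $\mathbf x,\mathbf x'$ that differ in one value,*
$$\Pr[\mathcal D=1\mid\mathbf x]\le e^\epsilon\Pr[\mathcal D=1\mid\mathbf x']+\delta+\mathrm{negl}(\lambda).$$

*Proof.* In each period, replace the plaintexts of the participants outside $K$ by $(\sigma_t,0,\dots,0)$. This change is admissible, so by Theorem 1 it affects $\mathcal D$ negligibly. The new view is a randomized function of the independent variables $\sigma_t$, and only one of them depends on the changed value. ∎

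In particular, the noise of [17] can be used with its privacy and error bounds unchanged.

## 7 Extensions and Variants

**Dynamic groups without a dealer.** Publish only $\mathsf{crs}$, generated by a trusted party that discards its coins. Participant $i$ chooses its own uniform $(\mathbf k_i,\mathbf m_i)$ and publishes
$$\mathsf{pk}_i=([\mathbf a^\top\mathbf m_i]_T,[\mathbf b^\top\mathbf k_i]_T).$$
For a group $G$, let $\mathbf k_G$ and $\mathbf m_G$ be the sums of its members' vectors. The group key is the componentwise product of their public keys, namely $([\mathbf a^\top\mathbf m_G]_T,[\mathbf b^\top\mathbf k_G]_T)$. A member encrypts as before, except that
$$z=x+\mathbf c^\top\mathbf m_G-\mathbf k_G^\top\mathbf s .$$

Let $\mathbf C,\mathbf U,\mathbf S,\mathbf V,Z$ now be the plain sums of the members' components. Then $\mathbf U=\mathbf k_G+W(t)^\top\mathbf C$ and $\mathbf V=\mathbf m_G+W(t)\mathbf S$, so $Z-\mathbf C^\top\mathbf V+\mathbf U^\top\mathbf S=\sum_{i\in G}x_i$. Anyone with a full set of ciphertexts can decrypt. An aggregator who wants exclusive access joins the group and keeps its own encryption of $0$ private.

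In the game for this variant, the adversary receives $\mathsf{crs}$ and $n$ honestly generated public keys, and there are no Capability queries. When it first uses a period $t$, it names a group $G_t$. All Encrypt queries for $t$ are for members of $G_t$ and use its group key. The period is complete if every uncompromised member has such a query. Condition (A3) becomes $\sum_{i\in G_t}d_{i,t}=0$.

**Theorem 2.** *In this game the variant satisfies both bounds of Theorem 1.*

**Zero weights.** The usual MCFE definition [1] does not impose (A1) on a participant whose weight is zero in every queried vector. To meet it, let Setup also choose uniform $\mathbf e_1,\dots,\mathbf e_n\in\mathbb Z_p^3$. Participant $i$ receives $[\mathbf a^\top\mathbf e_i]_T$ and adds $\mathbf c^\top\mathbf e_i$ to $z$. The capability for $\mathbf y$ includes $\mathbf e_i$ whenever $y_i\ne0$, so the aggregator can remove these terms. Only the master key, the capabilities and the decryption work acquire new terms that grow with $n$.

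**Theorem 3.** *Suppose (A1) is required only of participants with $y_i\neq0$ for some $\mathbf y\in Y$. Then this variant satisfies the bounds of Theorem 1 multiplied by two.*

Theorems 2 and 3 are proved in Appendix B.

**Why we use a pairing.** Definition 1 is strong enough to give IBE.

**Proposition 1.** *A strongly aggregator oblivious scheme for $n=2$ yields an adaptively secure IBE for one-bit messages, with the periods as identities.*

*Proof.* The IBE public key consists of the parameters, $\mathsf{sk}_2$ and $\mathsf{cap}_{\mathbf 1}$. The key for identity $t$ is $\mathsf{Enc}(\mathsf{sk}_1,t,0)$. A bit $x$ is encrypted as $\mathsf{Enc}(\mathsf{sk}_2,t,x)$ and decrypted with $\mathsf{AggrDec}$. An IBE key query becomes Encrypt$(1,t,0,0)$, and the challenge becomes Encrypt$(2,t^*,0,1)$. Participant 1 is uncompromised and has no query for $t^*$. So $t^*$ is incomplete and the queries are admissible. ∎

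IBE with exponentially many identities is impossible in the generic pairing-free group model [23]. Hence so is Definition 1 with exponentially many periods. This argument does not apply to the weaker notion of [17].

## 8 Open Research Challenges

**Tighter reductions.** We do not know whether the factor $T$ can be removed while keeping constant sizes and adaptive compromise.

**Large plaintexts.** Our sum appears in an exponent. It would be useful to obtain the same guarantees, with a constant number of group elements, for exponentially large sums.

**Stronger compromise.** Our proofs do not cover the exposure of past encryption coins, or maliciously generated public keys in Theorem 2.

## A Proof of Strong Aggregator Obliviousness

We first analyze an intermediate game that involves no participant keys. We then reduce Theorem 1 to it. The reduction knows every key, so it can answer compromises without guessing.

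Let $(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ and $(\mathbf b_1,\mathbf b_2,\mathbf b_3)$ be independent uniform bases of $\mathbb Z_p^3$, with $\mathbf a=\mathbf a_1$ and $\mathbf b=\mathbf b_1$. Stars denote dual bases: $\mathbf a_j^\top\mathbf a_l^*$ is $1$ if $j=l$ and $0$ otherwise, and likewise for $\mathbf b$. We use two standard consequences of DDH. The first is its random self-reducibility [14].

**Lemma 1.** *Let $\omega,u_1,u_2,\dots$ be uniform. Given $[\omega]_\iota$ and a list of pairs $([u_\nu]_\iota,[z_\nu]_\iota)$, the advantage in distinguishing $z_\nu=\omega u_\nu$ for all $\nu$ from independent uniform $z_\nu$ is at most $\xi$.*

*Proof.* From a DDH instance $([\omega]_\iota,[u]_\iota,[z]_\iota)$, form $u_\nu=f_\nu u+f'_\nu$ and $z_\nu=f_\nu z+f'_\nu\omega$ with uniform $f_\nu,f'_\nu$. The pairs $(u_\nu,f_\nu)$ are uniform, and $z_\nu=\omega u_\nu+f_\nu(z-\omega u)$. A uniform $z$ equals $\omega u$ with probability $1/p$. ∎

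**Lemma 2.** *Let $\{j,l\}=\{2,3\}$. Give a distinguisher $[\mathbf a_1]_1$, the vectors $\mathbf a_l,\mathbf a_l^*$ in the clear, and a list of vectors encoded in $\mathbb G_1$. Its advantage in distinguishing independent uniform vectors of $\mathrm{span}(\mathbf a_1)$ from those of $\mathrm{span}(\mathbf a_1,\mathbf a_j)$ is at most $\xi$. The same holds for the $\mathbf b$ basis in $\mathbb G_2$.*

*Proof.* Take an instance of Lemma 1 and choose a uniform basis $(\tilde{\mathbf a}_1,\tilde{\mathbf a}_2,\tilde{\mathbf a}_3)$. Implicitly set $\mathbf a_1=\tilde{\mathbf a}_1+\omega\tilde{\mathbf a}_j$, $\mathbf a_j=\tilde{\mathbf a}_j$ and $\mathbf a_l=\tilde{\mathbf a}_l$. This basis is uniform, and $\mathbf a_l^*=\tilde{\mathbf a}_l^*$ is known. For the list, use the encodings of
$$u_\nu\tilde{\mathbf a}_1+z_\nu\tilde{\mathbf a}_j=u_\nu\mathbf a_1+(z_\nu-\omega u_\nu)\mathbf a_j.\qquad∎$$

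### The intermediate game

Define *left* and *right pairs* by
$$L_t(\mathbf c,\rho)=\big([\mathbf c]_1,[W(t)^\top\mathbf c+\rho\mathbf b_2^*]_1\big),\qquad R_t(\mathbf s,\rho')=\big([\mathbf s]_2,[W(t)\mathbf s+\rho'\mathbf a_2^*]_2\big).$$
We call $\mathbf c,\mathbf s$ the *coins* and $\rho,\rho'$ the *masks*. The game has a real mode and an ideal mode.

**Setup.** The distinguisher receives $\mathsf{crs}$.

**Sample$(t)$.** It receives $L_t(\mathbf c,\rho)$ and $R_t(\mathbf s,\rho')$ for fresh uniform $\mathbf c\in\mathrm{span}(\mathbf a_1)$ and $\mathbf s\in\mathrm{span}(\mathbf b_1)$. The masks are zero in real mode. In ideal mode they are fresh and uniform.

**Challenge$(t^*)$.** At most once, it receives $L_{t^*}(\mathbf c^\circ,0)$ and $R_{t^*}(\mathbf s^\circ,0)$. In real mode, $\mathbf c^\circ$ and $\mathbf s^\circ$ are uniform in $\mathrm{span}(\mathbf a_1)$ and $\mathrm{span}(\mathbf b_1)$. In ideal mode, $\mathbf c^\circ=\mathbf a_2$ and $\mathbf s^\circ=\mathbf b_2$.

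Queries may come in any order, but $t^*$ must differ from every sampled period.

**Lemma 3.** *If at most $q'$ distinct periods are sampled, the advantage in distinguishing the modes is at most $(6q'+4)\xi$. If $t^*$ is fixed before Setup, it is at most $6\xi$.*

*Proof.* The game is symmetric under exchanging $\mathbb G_1$ with $\mathbb G_2$, the $\mathbf a$ basis with the $\mathbf b$ basis, and $W(t)$ with $W(t)^\top$. This exchanges left and right pairs. We start in real mode.

*The challenge.* By Lemma 2 with $j=2$, we may draw $\mathbf c^\circ$ from $\mathrm{span}(\mathbf a_1,\mathbf a_2)$. The reduction chooses $W_0$, $W_1$ and the $\mathbf b$ basis itself. Except with probability $1/p\le\xi$, the vector $\mathbf c^\circ$ lies outside $\mathrm{span}(\mathbf a_1)$. Conditioned on this, $(\mathbf a_1,\mathbf c^\circ)$ is distributed as $(\mathbf a_1,\mathbf a_2)$. The rest of the game uses the $\mathbf a$ basis only through $\mathbf a_1$, so we may set $\mathbf c^\circ=\mathbf a_2$. By symmetry we may then set $\mathbf s^\circ=\mathbf b_2$. The total cost is $4\xi$.

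*The masks, for adaptive $t^*$.* Take the sampled periods in order of first appearance. For each, we switch on the masks of its right pairs and then those of its left pairs. Let $t$ be the current period. The following three steps switch on its right masks, whichever other masks are already on.

1. Draw the coins of the right pairs for $t$ from $\mathrm{span}(\mathbf b_1,\mathbf b_3)$. This costs $\xi$ by Lemma 2 with $j=3$. The reduction chooses $W_0$, $W_1$ and the $\mathbf a$ basis. It is given $\mathbf b_2$, which it needs for the challenge, and $\mathbf b_2^*$, which it needs for left masks.

2. Switch on the masks of these pairs. To bound the cost, write
$$W(\tau)=\widetilde W(\tau)+\varphi(\tau)\,\mathbf a_2^*\mathbf b_3^{*\top}\qquad(\tau\in\mathbb Z_p),$$
where $\widetilde W$ and $\varphi$ are independent uniform affine functions, with matrix and scalar values respectively. This preserves the distribution of $W$.

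   The added term affects a left pair only if its coin has an $\mathbf a_2$ component, which happens only in the challenge. It affects a right pair only if its coin has a $\mathbf b_3$ component, which happens only in period $t$. It does not affect $\mathsf{crs}$. So $\varphi$ is evaluated only at the two distinct points $t^*$ and $t$. Its value at the first point used is uniform. Given that value, its value at any other point is still uniform. We may therefore replace $\varphi(t^*)$ and $\varphi(t)$ by independent uniform scalars, even though the points are chosen adaptively.

   Now take an instance of Lemma 1 in $\mathbb G_2$. The reduction chooses both bases, $\widetilde W$ and $\varphi(t^*)$, and implicitly sets $\varphi(t)=\omega$. For the $\nu$-th right pair of period $t$, it picks a uniform $r'_\nu$ and returns the encodings of
$$\mathbf s_\nu=r'_\nu\mathbf b_1+u_\nu\mathbf b_3\qquad\text{and}\qquad\widetilde W(t)\mathbf s_\nu+z_\nu\mathbf a_2^*.$$
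This is $R_t(\mathbf s_\nu,z_\nu-\omega u_\nu)$. Its mask is zero in one case and fresh uniform in the other, so the step costs $\xi$.

3. Return the coins of these pairs to $\mathrm{span}(\mathbf b_1)$. This costs $\xi$, as in step 1.

After step 3, all sampled coins are again in $\mathrm{span}(\mathbf a_1)$ and $\mathrm{span}(\mathbf b_1)$. The mirror-image steps therefore switch on the left masks for $t$. Each period costs $6\xi$, which proves the first bound.

*The masks, for fixed $t^*$.* Take an instance of Lemma 1 in $\mathbb G_2$. Choose both bases and $\widetilde W$, and implicitly set
$$W(\tau)=\widetilde W(\tau)+\omega(\tau-t^*)\,\mathbf a_2^*\mathbf b_1^{*\top}.$$
The added term vanishes at $t^*$. It also does not affect sampled left pairs or the $\mathbb G_1$ part of $\mathsf{crs}$, because $\mathbf a_1^\top\mathbf a_2^*=0$. The $\mathbb G_2$ part of $\mathsf{crs}$ can be computed from $[\omega]_2$.

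If the $\nu$-th sample is for period $t$, return as its right pair the encodings of
$$u_\nu\mathbf b_1\qquad\text{and}\qquad u_\nu\widetilde W(t)\mathbf b_1+(t-t^*)z_\nu\mathbf a_2^*.$$
Its mask is $(t-t^*)(z_\nu-\omega u_\nu)$. Since $t\ne t^*$, this switches on all right masks at cost $\xi$, whether or not the left masks are on. The mirror-image argument switches on all left masks. The total is $6\xi$. ∎

### Proof of Theorem 1

**Hybrids.** Let $\mathcal A$ be the adversary. For part 1, order the periods by first appearance in an Encrypt query. For part 2, use a fixed order on the given set. In hybrid $\ell$, queries for the first $\ell$ periods encrypt $x^1$ and all others encrypt $x^0$. Let $\pi_\ell$ be the probability that $\mathcal A$ outputs $1$ and its queries are admissible. We bound $|\pi_\ell-\pi_{\ell-1}|$. Call the $\ell$-th period the *target* and denote it by $t^*$.

**The reduction.** For $\beta\in\{0,1\}$, we define a distinguisher $\mathcal B_\beta$ for the intermediate game. It chooses all $\mathbf k_i$ and $\mathbf m_i$ itself. With these it completes the public parameters and answers every Compromise and Capability query.

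Given a left pair with coin $\mathbf c$ and a right pair, it makes a ciphertext of $x$ for participant $i$ as follows. It adds $\mathbf k_i$ and $\mathbf m_i$ to their respective second components, and computes $[x+\mathbf c^\top\mathbf m]_T$ from $[\mathbf c]_1$.

For a query outside the target, it obtains the pairs from Sample and encrypts the plaintext on which hybrids $\ell-1$ and $\ell$ agree.

At the first target query it calls Challenge$(t^*)$. Let $h$ be the participant in the first target query with nonzero difference, if there is one. Put $\theta=1$ for that query and for all later target queries of $h$. Put $\theta=0$ for all other target queries. For a target query with difference $d$, the distinguisher encrypts $x^0+\beta d$ using the unmasked pairs with coins
$$\mathbf c=r\mathbf a_1+d\,\mathbf c^\circ,\qquad \mathbf s=r'\mathbf b_1+\theta\,\mathbf s^\circ,$$
where $r,r'$ are fresh and uniform. These pairs are linear combinations of $\mathsf{crs}$ and the challenge.

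Finally, $\mathcal B_\beta$ outputs $1$ if $\mathcal A$ outputs $1$ and its queries are admissible.

**Real mode.** Here $r$ and $r'$ absorb the challenge coins, so every ciphertext is correctly distributed. Thus $\mathcal B_\beta$ outputs $1$ with probability $\pi_{\ell-1+\beta}$.

**Ideal mode.** We show that $\mathcal B_0$ and $\mathcal B_1$ output $1$ with exactly the same probability. Write
$$\mathbf k_i=\tilde{\mathbf k}_i+\kappa_i\mathbf b_2^*,\qquad \mathbf m_i=\tilde{\mathbf m}_i+\mu_i\mathbf a_2^*,\qquad W_0=\widetilde W_0+w\,\mathbf a_2^*\mathbf b_2^{*\top},$$
with the vectors $\tilde{\mathbf k}_i,\tilde{\mathbf m}_i$, the matrix $\widetilde W_0$ and the scalars $\kappa_i,\mu_i,w$ all independent and uniform. This preserves all distributions. Let
$$\mathbf o=(w,\kappa_1,\dots,\kappa_n,\mu_0,\dots,\mu_n).$$

The public parameters do not depend on $\mathbf o$, because $\mathbf a_1^\top\mathbf a_2^*=\mathbf b_1^\top\mathbf b_2^*=0$. For the same reason, a ciphertext outside the target involves $\mathbf o$ only through $\rho+\kappa_i$ and $\rho'+\mu_i$. The masks $\rho,\rho'$ are fresh, uniform and used nowhere else. We may therefore sample these two sums directly, independently of $\mathbf o$.

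Now fix all randomness other than $\mathbf o$, including the coins of $\mathcal A$. Target ciphertexts have coins $\mathbf c=r\mathbf a_1+d\mathbf a_2$ and $\mathbf s=r'\mathbf b_1+\theta\mathbf b_2$. So the answers depend on $(\mathbf o,\beta)$ only through the following quantities.

| Query | Quantities |
|---|---|
| Compromise$(i)$ | $\kappa_i,\quad\mu_i$ |
| Capability$(\mathbf y)$ | $\mu_0,\quad\sum_i y_i\kappa_i$ |
| Target Encrypt for $i$ | $\kappa_i+dw,\quad \mu_i+\theta w,\quad d\big(\beta+\sum_{j=0}^n\mu_j\big)$ |

Fix an admissible transcript, meaning a full sequence of queries and answers. It determines $K$, $Y$, $h$ and every $d$ and $\theta$. We give a translation of $\mathbf o$, depending only on the transcript, such that every quantity that occurs has the same value at the translated point with $\beta=1$ as at the original point with $\beta=0$. If there is no target query with nonzero difference, the zero translation works. Otherwise there are two cases.

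- **Case 1: the target is incomplete.** If $Y=\emptyset$, let $g=0$. Otherwise let $g$ be an uncompromised participant with no target query. In both situations $\mu_g$ occurs only inside $\beta+\sum_j\mu_j$. Decrease $\mu_g$ by $1$.

- **Case 2: the target is complete.** Write $d_i=d_{i,t^*}$ and apply
$$w\mapsto w+1,\qquad \kappa_i\mapsto\kappa_i-d_i\ \ (1\le i\le n),\qquad \mu_h\mapsto\mu_h-1 .$$
  By (A1), every target query of $i$ has difference $d_i$, so $\kappa_i+dw$ is unchanged. Also by (A1), every target query of $h$ has nonzero difference, so all of them have $\theta=1$. All other queries have $\theta=0$. Hence every $\mu_i+\theta w$ is unchanged. The sum $\beta+\sum_j\mu_j$ is unchanged because $\beta$ rises by $1$ and $\mu_h$ falls by $1$. By (A2), every $i\in K$ has $d_i=0$ and $i\neq h$, so compromised keys are unchanged. Capabilities are unchanged by (A3) and because $h\ne0$.

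With its coins fixed, $\mathcal A$ chooses each query as a function of the earlier answers. So the translation is a bijection from the values of $\mathbf o$ that produce this transcript when $\beta=0$ to those that produce it when $\beta=1$. Since $\mathbf o$ is uniform, each admissible transcript is equally likely under the two bits. This proves the claim about ideal mode.

**Conclusion.** It follows that $|\pi_\ell-\pi_{\ell-1}|$ is at most the sum of the advantages of $\mathcal B_0$ and $\mathcal B_1$.

For part 1, these distinguishers sample at most $q-1$ periods whenever the target appears. For $\ell=1$ this covers every run with an Encrypt query. For $\ell>1$, a run in which the target never appears has at most $\ell-1\le q-1$ periods. By Lemma 3, each advantage is at most $(6q-2)\xi$. Summing over $q$ hybrids gives at most $12q^2\xi$.

For part 2, the target is fixed before Setup, so each advantage is at most $6\xi$. Summing over $T$ hybrids gives $12T\xi$. ∎

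## B Proofs for the Variants

**Proof of Theorem 2.** Use the hybrids and distinguishers of Appendix A. The distinguishers know all keys, so they can compute every $\mathsf{pk}_i$. They can also compute the new last component of a ciphertext from $[\mathbf c]_1$ and $[\mathbf s]_2$. Real mode again simulates the hybrids exactly.

In ideal mode, the public keys do not depend on $\mathbf o$. Neither do the last components of ciphertexts outside the target, since their coins lie in $\mathrm{span}(\mathbf a_1)$ and $\mathrm{span}(\mathbf b_1)$. In the table, the Capability row disappears. With $G=G_{t^*}$, the last quantity becomes
$$d\Big(\beta+\sum_{j\in G}\mu_j\Big)-\theta\sum_{j\in G}\kappa_j .$$
In Case 1, take $g$ to be an uncompromised member of $G$ with no target query. In Case 2, use the same translation as before. It preserves $\beta+\sum_{j\in G}\mu_j$ because $h\in G$, and it preserves $\sum_{j\in G}\kappa_j$ because $\sum_{j\in G}d_j=0$. The other quantities and the final count are as before. ∎

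**Proof of Theorem 3.** Let $N$ be the set of participants with $y_i=0$ for all $\mathbf y\in Y$. Insert a middle game in which a query $(i,t,x^0,x^1)$ is answered by an encryption of $x^0+d_{i,t}$. The value $d_{i,t}$ is known when the query is made. In all three games, consider the event that $\mathcal A$ outputs $1$ and its queries are admissible in the relaxed sense.

*From $\beta=0$ to the middle game.* The queries $(i,t,x^0,x^0+d_{i,t})$ satisfy (A1)–(A3) in every complete period. A reduction can choose the $\mathbf e_i$ itself and add $[\mathbf c^\top\mathbf e_i]_T$ to ciphertexts of the basic scheme. So Theorem 1 bounds this step.

*From the middle game to $\beta=1$.* Now the queries are $(i,t,x^0+d_{i,t},x^1)$. In a complete period, only participants in $N$ have queries with nonzero difference. Repeat the proof of Theorem 1, with the distinguishers also choosing the $\mathbf e_i$.

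Write $\mathbf e_i=\tilde{\mathbf e}_i+\zeta_i\mathbf a_2^*$ and append the $\zeta_i$ to $\mathbf o$. Participant keys and ciphertexts outside the target do not depend on the $\zeta_i$. Capabilities reveal $\zeta_i$ only for $i\notin N$. The last quantity in the table becomes $d(\beta+\zeta_i+\sum_j\mu_j)$.

Case 1 is unchanged. In Case 2, decrease $\zeta_i$ by $1$ for every $i\in N$ and change nothing else. This preserves the last quantity for $i\in N$, while for $i\notin N$ that quantity is zero. No other quantity is affected. So this step also satisfies the bounds of Theorem 1, and adding the two steps completes the proof. ∎
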